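\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title[Winograd's Multiplication Count with Bounded Error]
{Approaching Winograd's Multiplication Count with Bounded Error
Amplification by Mixing Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
As its tiles grow, Winograd convolution approaches one general
multiplication per output and input channel, but its floating point error
grows exponentially. We show that this growth comes from transforming each
channel separately. We measure error by the factor $\Gamma$ by which an
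algorithm amplifies independent rounding errors in its general
multiplications, in root mean square over independent zero-mean data. Direct
convolution has $\Gamma=1$. For every $\delta>0$, kernel size and dimension,
we construct a real algorithm with at most $1+\delta$ multiplications per
output and channel and with $\Gamma\le\sqrt2$. It uses large tiles, and it
mixes groups of input channels and tiles of size quasi-polynomial in
$1/\delta$. We prove that every real bilinear algorithm for a convolution
layer with $K$-tap kernels and $\rho$ multiplications per output and channel
has $\Gamma\ge(\sqrt2-(\sqrt2-1)/K)/\sqrt\rho$. For every $\rho>1$ our
algorithms approach $\sqrt{2/\rho}$ on sufficiently large layers. In this
range the trade-off is therefore determined to within $3.4\%$ for $3\times3$
kernels, and exactly in the limit of large kernels. A second family mixes
polynomially many channels and, in fixed dimension, has polynomial worst-case
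error with all stages in working precision. Mixing is necessary: for kernels
of more than one tap, an algorithm that handles one output channel and a
fixed number of input channels at a time has $\Gamma$ exponential in
$1/\delta$.
\end{abstract}

\maketitle

\section{Motivation}

A fast convolution algorithm for a deep neural network (DNN) has three
stages. It transforms the kernel and an input tile, multiplies the two
results elementwise, and transforms the product back. Lavin and Gray
\cite{LG} arranged these stages so that each transform is shared by many
convolutions. In a large layer the cost is then dominated by the elementwise
products, which are called \emph{general multiplications}.

The Toom-Cook algorithms, known in this setting as Winograd convolution, use
the fewest general multiplications possible for one channel \cite{Win}. With
growing tiles the count tends to one per output and input channel. Barabasz,
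Anderson, Soodhalter and Gregg \cite{BASG} analysed the floating point (FP)
error of these algorithms. Both their bounds and their measurements grow
exponentially with the tile. They reduced the error through the choice of
points, the order of summation and mixed precision, but the exponential
growth remained. Fourier convolution is accurate for tiles of any size.
However, a complex product takes three real multiplications, so its count
stops at $3/2$ per output and channel.

This leaves a basic question. For a given number of general multiplications,
how accurate can a convolution layer be? In this paper we answer it, up to a
factor that tends to one with the kernel size, for every count above one per
output and channel.

The key is the sum across channels. In \cite{BASG} it is one more source of
error. We use it as a resource, by letting the transforms act on several
input channels and several tiles together. The three stages, the real
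arithmetic and the sharing of transforms are all kept.

Our main measure of error is the root mean square amplification factor
$\Gamma$ of Section~\ref{sec:model}. It describes the mixed-precision
setting, in which the transforms are treated as exact. We write $\rho$ for
the number of general multiplications per output and input channel. Our
contributions are the following.

\begin{itemize}
\item We construct algorithms with $\rho\le1+\delta$ and $\Gamma\le\sqrt2$
for every $\delta>0$, kernel size and dimension, given enough channels and
enough large tiles (Corollary~\ref{cor:upper}).

\item We prove a lower bound on $\Gamma$ for all real bilinear algorithms for
a layer, including those that use fast matrix multiplication. For $\rho>1$
and large layers, the least error lies between $1.368/\sqrt\rho$ and
$1.415/\sqrt\rho$ for $3\times3$ kernels. It tends to $\sqrt{2/\rho}$ as the
kernel grows (Corollary~\ref{cor:main}).

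\item We give a small explicit variant. With $16$ channels and $16$ tiles of
$62\times62$ outputs, a $3\times3$ kernel has $\rho<1.41$ and $\Gamma<3.1$
(Table~\ref{tab:small}). In fixed dimension its worst-case error is polynomial
in $1/\delta$ and the kernel size, even without mixed precision
(Corollary~\ref{cor:worst}).

\item We prove that an algorithm for one output channel and $g$ input
channels with $\rho\le1+\delta$ has $\Gamma\ge2^{1/(10g\delta)}/40$, provided
that $\delta\le1/16$ and the kernel has more than one tap
(Theorem~\ref{thm:need}).
\end{itemize}

The results are theoretical. The family that reaches $\sqrt2$ needs far more
channels than present networks have, and we make no claim about running time.

\section{Fast Convolution with Multiple Channels}
\label{sec:model}

Write $[n]=\{0,\dots,n-1\}$. Vector norms are Euclidean unless marked
otherwise. In $d$ dimensions, let the kernel, output tile and input tile have
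sides $n_h$, $n_o$ and $n=n_o+n_h-1$. A \emph{layer} with $T$ tiles, $C$ input
channels and $M$ output channels computes
\begin{equation}\label{eq:layer}
s_{a,m}[p]=\sum_{c=1}^{C}\ \sum_{j\in[n_h]^d}h_{m,c}[j]\,x_{a,c}[p+j]
\end{equation}
for $1\le a\le T$, $1\le m\le M$ and $p\in[n_o]^d$. The tiles have disjoint
inputs. For example, they may come from different images of a mini-batch, or
be whole images.

A \emph{real bilinear algorithm} is a triple of real matrices such that
\[
s=A^T(Gh\odot B^Tx)
\]
for all $h$ and $x$, where $\odot$ is the Hadamard product. Let $A_t$, $G_t$
and $B_t$, for $t=1,\dots,R$, be the rows of $A$, $G$ and $B^T$.

\begin{definition}
Put $P=TMCn_o^d$. The \emph{rate} $\rho$ and the \emph{error factor} $\Gamma$
of the algorithm are given by
\[
\rho=\frac RP,\qquad
\Gamma^2=\frac1{Pn_h^d}\sum_{t=1}^R\|A_t\|^2\|G_t\|^2\|B_t\|^2 .
\]
\end{definition}

\subsection{Meaning of the Error Factor}
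Suppose that the $t$th general multiplication is computed with relative error
$e_t$. In the \emph{random rounding model} the $e_t$ have mean zero and
variance $\sigma^2$, and are independent of each other and of the data. For
fixed data the computed result $\hat s$ then satisfies
\begin{equation}\label{eq:fixed}
\E\|\hat s-s\|^2=\sigma^2\sum_t\|A_t\|^2(G_th)^2(B_tx)^2 .
\end{equation}
Now let the entries of $h$ and $x$ be independent with mean zero and a common
variance, as in the experiments of \cite{BASG}. Averaging \eqref{eq:fixed}
gives
\[
\E\|\hat s-s\|^2=\sigma^2\,\Gamma^2\,\E\|s\|^2 .
\]
So $\sigma\Gamma$ is exactly the relative root mean square error. Direct
convolution has $\rho=n_h^d$ and $\Gamma=1$. Section~\ref{sec:other} treats
the other roundings, and data that are not random.

\subsection{Groups of Channels}
We call an algorithm for $M=1$ and $C=g$ a \emph{$g$-channel algorithm}. It
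applies to any layer in which the channels and the tiles can be divided into
groups of the right sizes. For each output channel and each group of tiles we
compute
\begin{equation}\label{eq:groups}
A^T\sum_{l=1}^{C/g}\bigl(Gh^{(l)}\odot B^Tx^{(l)}\bigr),
\end{equation}
where $l$ runs over the groups of channels. This changes neither $\rho$ nor
$\Gamma$. For $g=1$ it is the method of \cite{LG}. For any fixed $g$-channel
algorithm, the share of the work spent on transforms tends to zero as $T$,
$C$ and $M$ grow.

Every nonzero $x$ gives a nonzero output for some $h$, so $B^T$ is injective.
Hence every $g$-channel algorithm obeys Winograd's bound
\begin{equation}\label{eq:win}
R\ge gTn^d,\qquad\text{that is,}\qquad\rho\ge(n/n_o)^d .
\end{equation}

\section{Complex Products with One Real Factor}
\label{sec:schemes}

At each frequency, Fourier convolution of $g$ tiles with $g$ channels
multiplies a complex $g\times g$ matrix by a complex vector. Multiplying a
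complex number by a \emph{real} number takes only two real multiplications.
We therefore write the matrix-vector product using products of this kind
alone.

\begin{definition}
A \emph{scheme} of order $g$ is an identity
\begin{equation}\label{eq:scheme}
Xv=\sum_{t=1}^{L}\xi_t(X)\,\re(u_t^*v)\,w_t
\qquad(X\in\CC^{g\times g},\ v\in\CC^g),
\end{equation}
where the $\xi_t$ are complex linear forms and $u_t,w_t\in\CC^g$ are unit
vectors. Let $\|\xi_t\|$ be the norm of the coefficient vector of $\xi_t$.
The \emph{length} and the \emph{weight} of the scheme are
\[
\lambda=\frac{L}{g^2},\qquad\kappa=\frac1{2g^2}\sum_t\|\xi_t\|^2 .
\]
\end{definition}

Imaginary parts are also available, because $\im(u^*v)=\re((iu)^*v)$. The
\emph{direct scheme} expands each product as
\begin{equation}\label{eq:direct}
X_{ab}v_b=X_{ab}\re v_b+iX_{ab}\im v_b ,
\end{equation}
and has $\lambda=2$ and $\kappa=1$. To bring $\lambda$ close to $1$ we use
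the identity
\begin{equation}\label{eq:mirror}
\sum_t2\alpha_t\re(w_t^*v)\,w_t
=\Bigl(\sum_t\alpha_tw_tw_t^*\Bigr)v+\Bigl(\sum_t\alpha_tw_tw_t^T\Bigr)\bar v .
\end{equation}
We want the first matrix on the right to be $X$ and the second to vanish. So
we look for vectors such that the $w_tw_t^*$ span almost all matrices, while
the $w_tw_t^T$ span a small space. We give two constructions.

\subsection{The Tetrahedral Scheme}

\begin{theorem}\label{thm:tetra}
For every $k\ge1$ there is a scheme of order $g=2^k$ with
\[
\lambda=1+\Bigl(\frac34\Bigr)^k,\qquad
\kappa=\Bigl(\frac32\Bigr)^k+2\Bigl(\frac54\Bigr)^k-2\Bigl(\frac34\Bigr)^k .
\]
\end{theorem}

\begin{proof}
Let $\zeta=e^{2\pi i/3}$, and take the unit vectors
\[
w_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad
w_j=\frac1{\sqrt3}\begin{bmatrix}1\\ \sqrt2\,\zeta^j\end{bmatrix}
\quad(j=1,2,3).
\]
They satisfy $|w_j^*w_l|^2=1/3$ for $j\ne l$, and
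$w_0w_0^T=\sum_{j=1}^3w_jw_j^T$. Put $Q_j=\frac32w_jw_j^*-\frac12I$. With
$\delta_{jl}$ the Kronecker delta,
\[
\tr(Q_jw_lw_l^*)=\delta_{jl},\qquad
\tr(Q_jQ_l)=\tfrac32\delta_{jl}-\tfrac14 .
\]
Thus the $w_jw_j^*$ form a basis of $\CC^{2\times2}$ with dual basis $Q_j$.
Put $Q'_0=0$, and $Q'_j=Q_j+Q_0$ for $j=1,2,3$. For every $2\times2$ matrix
$X$ we then have
\[
\sum_{j=0}^3\tr(Q_jX)\,w_jw_j^*=X,\qquad
\sum_{j=0}^3\tr(Q_jX)\,w_jw_j^T=\sum_{j=0}^3\tr(Q'_jX)\,w_jw_j^T .
\]

Take the $k$th tensor power of these two identities of linear maps. For
$t\in\{0,1,2,3\}^k$ let $w_t$, $Q_t$ and $Q'_t$ be the corresponding
Kronecker products. For $X\in\CC^{g\times g}$ put $\alpha_t=\tr(Q_tX)$ and
$\beta_t=\tr(Q'_tX)$. We obtain
\[
\sum_t\alpha_tw_tw_t^*=X,\qquad\sum_t(\alpha_t-\beta_t)w_tw_t^T=0 .
\]
Apply the first identity to $v$ and the second to $\bar v$, and add. This
gives
\[
Xv=\sum_t\bigl((2\alpha_t-\beta_t)\re(w_t^*v)+i\beta_t\im(w_t^*v)\bigr)w_t .
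\]
The form $\beta_t$ is zero unless $t\in\{1,2,3\}^k$, so $L=4^k+3^k$.

For one factor we have $\sum_j\|Q_j\|_F^2=5$, $\sum_j\tr(Q_jQ'_j)=3$ and
$\sum_j\|Q'_j\|_F^2=6$. These sums are multiplicative under tensor products.
Therefore
\[
2g^2\kappa=\sum_t\bigl(\|2Q_t-Q'_t\|_F^2+\|Q'_t\|_F^2\bigr)
=4\cdot5^k-4\cdot3^k+2\cdot6^k .\qedhere
\]
\end{proof}

For $k=3$ the scheme multiplies a complex $8\times8$ matrix by a vector with
$182$ real multiplications. Three for each entry would give $192$.

\subsection{The Parabolic Scheme}
The tetrahedral weight grows with $k$. To keep the weight bounded we make the
transform of $X$ a unitary Fourier transform on a finite group. The two
matrices in \eqref{eq:mirror} then depend on the differences and on the sums
of a subset of the group. We choose a subset whose differences almost fill
the group and whose sums are rare.

\begin{theorem}\label{thm:para}
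For every odd prime $q$ and every $k\ge1$ there is a scheme of order $g=q^k$
with
\[
\lambda\le1+\frac{2k}q+2\Bigl(\frac23\Bigr)^k,\qquad\kappa\le2 .
\]
\end{theorem}

\begin{proof}
Let $\mathcal G=(\mathbb F_q^2)^k$, which has $g^2$ elements. Index the rows
and columns of $X$ by the $g$ elements of
\[
\mathcal P=\{(y,y^2):y\in\mathbb F_q\}^k\subset\mathcal G .
\]
Call a pair $(a,b)\in\mathcal P^2$ \emph{separated} if $a$ and $b$ differ in
each of the $k$ factors. Call it \emph{regular} if it is separated and
$a-b\notin\mathcal P+\mathcal P$.

If $y\ne y'$, then $(y-y',y^2-y'^2)$ determines $y+y'$, and hence $y$ and
$y'$. So the difference of a separated pair is the difference of no other
pair in $\mathcal P^2$. A sum in one factor depends only on an unordered
pair, so
\[
|\mathcal P+\mathcal P|\le\bigl(q(q+1)/2\bigr)^k\le(2/3)^kg^2 .
\]
At most $kg^2/q$ pairs are not separated. Hence the number $J$ of pairs that
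are not regular satisfies $J\le(k/q+(2/3)^k)g^2$.

Define $f:\mathcal G\to\CC$ by $f(a-b)=X_{ab}$ for regular $(a,b)$, and $f=0$
elsewhere. Let $X^{\rm reg}$ be $X$ with its non-regular entries set to zero.
For \emph{all} $a,b\in\mathcal P$ we have
\[
f(a-b)=X^{\rm reg}_{ab},\qquad f(a+b)=0 .
\]
For each of the $g^2$ characters $\chi$ of $\mathcal G$ put
\[
\alpha_\chi=\frac1g\sum_{y\in\mathcal G}\overline{\chi(y)}f(y),\qquad
w_\chi=\frac1{\sqrt g}\bigl(\chi(a)\bigr)_{a\in\mathcal P}.
\]
By Fourier inversion, the $(a,b)$ entry of
$\sum_\chi\alpha_\chi w_\chi w_\chi^*$ is $f(a-b)$, and that of
$\sum_\chi\alpha_\chi w_\chi w_\chi^T$ is $f(a+b)$. So \eqref{eq:mirror}
gives
\[
X^{\rm reg}v=\sum_\chi2\alpha_\chi\re(w_\chi^*v)\,w_\chi .
\]
We treat the other $J$ entries by \eqref{eq:direct}. In total $L=g^2+2J$.

Each form $\alpha_\chi$ has $g^2-J$ nonzero coefficients, all of modulus
$1/g$. Hence $2g^2\kappa=4(g^2-J)+2J\le4g^2$.
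\end{proof}

\section{The Channel-Mixing Convolution Algorithm}
\label{sec:alg}

Fix a scheme \eqref{eq:scheme} of order $g$ and an even integer $N\ge n$. We
use the frequencies
\[
\Omega=\{\pi(2l+1)/N:l\in[N]\}^d,\qquad
\Omega^+=\{\omega\in\Omega:\omega_1<\pi\}.
\]
Since $N$ is even, $\Omega$ is the disjoint union of $\Omega^+$ and
$-\Omega^+$ modulo $2\pi$. For every integer $p$,
\begin{equation}\label{eq:orth}
\frac1N\sum_{l\in[N]}e^{i\pi(2l+1)p/N}=
\begin{cases}(-1)^{p/N}&\text{if $N$ divides $p$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
The algorithm also uses constants $z_\omega\in\{1,i\}$, which we choose in
the proof of Theorem~\ref{thm:conv}.

\begin{algorithm}\label{alg:mix}
The inputs are $h_c$ and $x_{a,c}$ for $g$ channels $c$ and $g$ tiles $a$.
Steps 1--3 are done for each $\omega\in\Omega^+$ and each $t=1,\dots,L$.
\begin{enumerate}
\item \emph{Kernel transform.} With
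$v_c(\omega)=\sum_jh_c[j]e^{i\omega\cdot j}$, form the real number
$\re(z_\omega u_t^*v(\omega))$.
\item \emph{Input transform.} With
$X_{ac}(\omega)=N^{-d/2}\sum_px_{a,c}[p]e^{-i\omega\cdot p}$, form the real
and imaginary parts of $\xi_t(\bar z_\omega X(\omega))$.
\item \emph{Hadamard product.} Multiply both numbers from step 2 by the
number from step 1. Call the results $y_t(\omega)$ and $y'_t(\omega)$.
\item \emph{Output transform.} With
$S(\omega)=\sum_t(y_t(\omega)+iy'_t(\omega))w_t$, return
\[
s_a[p]=2N^{-d/2}\re\sum_{\omega\in\Omega^+}S_a(\omega)e^{i\omega\cdot p},
\qquad p\in[n_o]^d .
\]
\end{enumerate}
\end{algorithm}

\subsection{Error Estimation}
For an integer $l\ge1$ put
\[
\tau_l(\omega)=l^{-d}\Bigl|\sum_{p\in[l]^d}e^{2i\omega\cdot p}\Bigr| .
\]

\begin{theorem}\label{thm:conv}
Algorithm~\ref{alg:mix} is a real $g$-channel algorithm for $T=g$ tiles. For
a suitable choice of the $z_\omega$,
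\[
\rho=\lambda\Bigl(\frac N{n_o}\Bigr)^d,\qquad
\Gamma^2\le\kappa\Bigl(\frac nN\Bigr)^d\bigl(1+n_o^{-d/2}\bigr).
\]
\end{theorem}

\begin{proof}
Steps 1, 2 and 4 are real linear maps. By \eqref{eq:scheme} we have
$S(\omega)=X(\omega)v(\omega)$. By conjugate symmetry, step 4 returns
\[
N^{-d}\sum_{\omega\in\Omega}\ \sum_{c,j,p'}
h_c[j]\,x_{a,c}[p']\,e^{i\omega\cdot(p+j-p')} .
\]
Each coordinate of $p+j-p'$ has modulus less than $N$. By \eqref{eq:orth}
only $p'=p+j$ contributes, which gives \eqref{eq:layer}. There are
$2L\cdot N^d/2$ general multiplications and $P=g^2n_o^d$. This gives the
rate.

For the error, fix $\omega$ and $t$ and consider the two products in step 3.

\emph{Input rows.} Their rows in $B^T$ are the real and imaginary parts of
one complex vector. Their squared norms add up to $\|\xi_t\|^2(n/N)^d$.

\emph{Kernel row.} The two products have the same row in $G$. Let its squared
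norm be $\gamma_t(z_\omega)$. The coefficient vector of
$h\mapsto u_t^*v(\omega)$ has squared norm $n_h^d$, so
$\gamma_t(1)+\gamma_t(i)=n_h^d$. We can therefore choose $z_\omega$ such that
\[
\sum_t\|\xi_t\|^2\gamma_t(z_\omega)\le\tfrac12n_h^d\sum_t\|\xi_t\|^2
=\kappa g^2n_h^d .
\]

\emph{Output rows.} Each of the two rows in $A$ has entries
$2N^{-d/2}\re(w_ae^{i\omega\cdot p})$, where $w$ is the unit vector $w_t$ or
$iw_t$. Its squared norm is
\begin{equation}\label{eq:out}
2N^{-d}\sum_a\sum_{p\in[n_o]^d}
\bigl(|w_a|^2+\re(w_a^2e^{2i\omega\cdot p})\bigr)
\le2\Bigl(\frac{n_o}N\Bigr)^d\bigl(1+\tau_{n_o}(\omega)\bigr).
\end{equation}

Multiply these three estimates, sum over the $N^d/2$ frequencies, and divide
by $Pn_h^d$. We get $\Gamma^2\le\kappa(n/N)^d(1+\bar\tau)$, where $\bar\tau$
is the mean of $\tau_{n_o}$ on $\Omega^+$, or equivalently on $\Omega$.

It remains to bound $\bar\tau$. For $d=1$ we have
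$\tau_{n_o}^2=n_o^{-2}\sum_{p,p'}e^{2i\omega(p-p')}$ with $|2(p-p')|<2N$. By
\eqref{eq:orth}, each term with $p\ne p'$ has mean $0$ or $-1$. So the mean
of $\tau_{n_o}^2$ is at most $1/n_o$. In $d$ dimensions the mean factorises
and is at most $n_o^{-d}$. The Cauchy-Schwarz inequality gives
$\bar\tau\le n_o^{-d/2}$.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $0<\delta\le1$. For every $n_h$ and $d$ there are $g$-channel algorithms
for $g$ tiles with $\rho\le1+\delta$, of each of the following two kinds.
\begin{enumerate}
\item[(a)] $\Gamma=O(\delta^{-0.71})$, with $g=O(\delta^{-2.41})$ and
$n_o=O(dn_h/\delta)$.
\item[(b)] $\Gamma\le\sqrt2$, with $g=\exp(O(\log^2(2/\delta)))$ and any
sufficiently large $n_o$.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:tetra} with the least $k$ such that
$(3/4)^k\le\delta/3$. Choose $n_o=O(dn_h/\delta)$ such that $n$ is even and
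$(n/n_o)^d\le1+\delta/3$, and put $N=n$. Then $\rho\le1+\delta$ and
$\Gamma^2\le6(3/2)^k$. The exponents are $\log2/\log(4/3)<2.41$ and
$\log(3/2)/(2\log(4/3))<0.71$.

For (b), use Theorem~\ref{thm:para} with $k=\lceil\log_{3/2}(8/\delta)\rceil$
and a prime $q$ between $8k/\delta$ and $16k/\delta$. Then
$\lambda\le1+\delta/2$. Let $N$ be the largest even integer with
$\lambda(N/n_o)^d\le1+\delta$. For large $n_o$ we have $N\ge n$, and the
bound on $\Gamma^2$ tends to $\kappa\lambda/(1+\delta)<2$.
\end{proof}

Table~\ref{tab:small} shows some small cases. With the same tiles, Fourier
convolution with three multiplications per complex product has rate $1.598$.
Toom-Cook reaches rate $1.31$ with $14\times14$ output tiles, where the
mixed-precision error measured in \cite{BASG} is about $10^4$ times that of
direct convolution. That figure is a measured mean absolute error rather than
a value of $\Gamma$, so it only indicates the scale.

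\begin{table}[ht]
\caption{Rate and proven bound on the error factor from
Theorem~\ref{thm:conv}, for a $3\times3$ kernel with $n_o=62$ and $N=64$. All
values are rounded up.}
\label{tab:small}
\begin{tabular}{lccc}
\toprule
Scheme & $g$ & $\rho$ & $\Gamma$\\
\midrule
Direct & 1 & 2.132 & 1.01\\
Tetrahedral & 8 & 1.516 & 2.56\\
Tetrahedral & 16 & 1.403 & 3.08\\
Tetrahedral & 32 & 1.319 & 3.67\\
Tetrahedral & 64 & 1.256 & 4.36\\
\bottomrule
\end{tabular}
\end{table}

Mixing has a price outside the inner loop. The transformed kernels are of the
order of $g$ times larger than in Fourier convolution. Also, the kernel and
output transforms are now shared by groups of tiles and channels, so the
layer must be larger before their cost becomes negligible.

\section{The Least Error at a Given Rate}
\label{sec:lower}

The next theorem allows any mixing of tiles, input channels and output
channels.

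\begin{theorem}\label{thm:lower}
Every real bilinear algorithm for a layer of any size satisfies
\[
\sqrt\rho\;\Gamma\ \ge\ \sqrt2-\frac{\sqrt2-1}{n_h^d}.
\]
\end{theorem}

\begin{proof}
Put $K=n_h^d$. All integrals are over $\omega\in[0,2\pi]^d$ with the uniform
probability measure. Regard
\[
L_\omega h=\sum_{j\in[n_h]^d}h[j]e^{i\omega\cdot j}
\]
as a real linear map from $\R^K$ to $\CC=\R^2$. The $2\times2$ matrix
$L_\omega L_\omega^T$ has eigenvalues $\frac K2(1\pm\tau_{n_h}(\omega))$. So
the singular values of $L_\omega$ add up to
\[
\sqrt K\,\phi\bigl(\tau_{n_h}(\omega)^2\bigr),\qquad\text{where }
\phi(y)=\sqrt{1+\sqrt{1-y}} .
\]
Let $U_\omega$ be the partial isometry in the polar decomposition of
$L_\omega$. Then $|U_\omega h|\le\|h\|$, and $\tr(U_\omega L_\omega^T)$ is
the sum of the singular values.

Write $\tilde x(\omega)=\sum_px[p]e^{-i\omega\cdot p}$. For an array $y$ of
the same shape as the output, define the real trilinear form
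\[
Z(h,x,y)=\re\int\sum_{a,m,c}\overline{\tilde y_{a,m}(\omega)}\,
(U_\omega h_{m,c})\,\tilde x_{a,c}(\omega)\,d\omega .
\]
The integrand is the trace of a product of three matrices. Its modulus is at
most $\|\tilde y(\omega)\|_F\|h\|\|\tilde x(\omega)\|_F$. The Cauchy-Schwarz
inequality and Parseval's identity give
\begin{equation}\label{eq:Z}
|Z(h,x,y)|\le\|h\|\|x\|\|y\| .
\end{equation}

In terms of standard basis vectors, correctness of the algorithm says that
\[
\sum_tG_t\otimes B_t\otimes A_t
=\sum_{a,m,c,p}\ \sum_j
\mathbf e_{m,c,j}\otimes\mathbf e_{a,c,p+j}\otimes\mathbf e_{a,m,p}.
\]
Apply $Z$ to both sides. On the right, each of the $P$ choices of $(a,m,c,p)$
contributes
\[
\re\int\sum_j(U_\omega\mathbf e_j)e^{-i\omega\cdot j}\,d\omega
=\int\tr(U_\omega L_\omega^T)\,d\omega
=\sqrt K\int\phi(\tau_{n_h}^2)\,d\omega .
\]
On the left we use \eqref{eq:Z} and then the Cauchy-Schwarz inequality. Thus
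\[
P\sqrt K\int\phi(\tau_{n_h}^2)\,d\omega
\le\sum_t\|A_t\|\|G_t\|\|B_t\|
\le\sqrt{R\cdot PK\Gamma^2}=P\sqrt K\sqrt\rho\;\Gamma .
\]
The function $\phi$ is concave on $[0,1]$, so
$\phi(y)\ge\sqrt2-(\sqrt2-1)y$. Parseval's identity gives
$\int\tau_{n_h}^2\,d\omega=1/K$, and the theorem follows.
\end{proof}

For fixed $n_h$ and $d$, let $\Gamma^*(\rho)$ be the infimum of $\Gamma$ over
all $T,C,M,n_o$ and all real bilinear algorithms of rate at most $\rho$. The
following is our main result.

\begin{corollary}\label{cor:main}
For every $\rho>1$,
\[
\frac1{\sqrt\rho}\Bigl(\sqrt2-\frac{\sqrt2-1}{n_h^d}\Bigr)
\ \le\ \Gamma^*(\rho)\ \le\ \sqrt{\frac2\rho}\,.
\]
The upper bound is approached by algorithms that do not mix output channels.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}. For the upper bound take a
parabolic scheme with $\lambda<\rho$. Let $N$ be the largest even integer
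with $\lambda(N/n_o)^d\le\rho$. Letting $n_o\to\infty$ in
Theorem~\ref{thm:conv} gives $\Gamma^*(\rho)^2\le2\lambda/\rho$. By
Theorem~\ref{thm:para}, $\lambda$ can be taken arbitrarily close to $1$.
\end{proof}

The ratio of the two bounds is below $1.034$ for $3\times3$ kernels and below
$1.012$ for $5\times5$ kernels.

The same method applies to complex matrix multiplication. Define $\Gamma^2$
by the same sum over rows, normalised so that the usual method with four real
multiplications per complex product has $\Gamma=1$.

\begin{corollary}\label{cor:complex}
A real bilinear algorithm that multiplies complex $T\times C$ and $C\times M$
matrices with $\mu TCM$ multiplications has $\Gamma\ge2/\sqrt\mu$. For every
$\delta>0$ there is a $g$ such that $\mu\le2+\delta$ and $\Gamma\le\sqrt2$
are attained whenever $g$ divides $T$ and $C$.
\end{corollary}

\begin{proof}
The form $Z(X,V,Y)=\re\tr(Y^*XV)$ satisfies \eqref{eq:Z}, and takes the value
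$4TCM$ on the tensor of the problem. As above,
$4TCM\le\sqrt{\mu TCM\cdot4TCM\,\Gamma^2}$. Conversely, a scheme applied to
each $g\times g$ block and each column has $\mu=2\lambda$ and
$\Gamma^2=\kappa$. Now use Theorem~\ref{thm:para}.
\end{proof}

\section{How Many Channels Must Be Mixed}
\label{sec:need}

The groups in Corollary~\ref{cor:upper} grow as $\delta$ falls. This cannot
be avoided, whatever the number and size of the tiles.

\begin{theorem}\label{thm:need}
Let $n_h\ge2$ and $0<\delta\le1/16$. Every real $g$-channel algorithm with
$\rho\le1+\delta$ satisfies
\[
\Gamma\ge\frac1{40}\,2^{1/(10g\delta)} .
\]
\end{theorem}

We give the proof in Appendix~\ref{app:need}. For fixed $g$ the error is thus
exponential in $1/\delta$. This covers every choice of points and every
single-channel alternative to Toom-Cook. An error polynomial in $1/\delta$
requires $g=\Omega(1/(\delta\log(1/\delta)))$, and by
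Corollary~\ref{cor:upper}(a) a polynomial number of channels is enough.

\section{Other Sources of FP Error}
\label{sec:other}

\subsection{Operands and Summation Across Channels}
Suppose that \eqref{eq:groups} is evaluated by pairwise summation. Suppose
also that every entry of $Gh$ and $B^Tx$, every product and every addition
has its own independent error as in Section~\ref{sec:model}. Each product is
then multiplied by at most $\ell=3+\lceil\log_2(C/g)\rceil$ factors $1+e$.
Within one evaluation of \eqref{eq:groups}, products with different $t$ have
independent factors. For the random data of Section~\ref{sec:model}, products
from different groups of channels are uncorrelated. Hence
\[
\E\|\hat s-s\|^2\le\bigl((1+\sigma^2)^\ell-1\bigr)\,\Gamma^2\,\E\|s\|^2 .
\]
So $\Gamma$ controls the whole inner loop.

\subsection{Arbitrary Data}
We can move the randomness from the data into the algorithm. Choose
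independent uniform signs $\eta_a$ and independent uniform points $\theta_c$
on the unit circle. In Algorithm~\ref{alg:mix} put $z_\omega=1$, replace
$X_{ac}$ by $\eta_a\bar\theta_cX_{ac}$ and $v_c$ by $\theta_cv_c$, and
multiply $S_a$ by $\eta_a$. The result and the rate do not change.

\begin{theorem}\label{thm:any}
Use this randomisation with a parabolic scheme. In the random rounding model,
for every fixed $h$ and $x$,
\[
\bigl(\E\|\hat s-s\|^2\bigr)^{1/2}\le2\sigma\,\|x\|\,\max_c\|h_c\|_1 .
\]
\end{theorem}

\begin{proof}
Put $H=\max_c\|h_c\|_1$, so that $|v_c(\omega)|\le H$. Fix $\omega$ and a
character $\chi$, and let $v'=(\theta_cv_c)_c$. Averaging over the signs
gives
\[
\E_\eta|\alpha_\chi|^2=g^{-2}\sum_a
\Bigl|\sum_c\chi(c)\bar\theta_cX^{\rm reg}_{ac}\Bigr|^2 .
\]
This does not change when all $\theta_c$ are multiplied by $i$. So in the
average over $\theta$ we may replace $(2\re(w_\chi^*v'))^2$ by
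$2|w_\chi^*v'|^2$. For every vector $b$ we have
$\E|\sum_cb_c\theta_c|^4\le2\|b\|^4$. By the Cauchy-Schwarz inequality,
\[
\E\Bigl[|\alpha_\chi|^2\bigl(2\re(w_\chi^*v')\bigr)^2\Bigr]
\le4g^{-3}\|X^{\rm reg}\|_F^2\|v\|^2\le4g^{-2}H^2\|X^{\rm reg}\|_F^2 .
\]
The squares of the four real products for a non-regular entry add up to
$|X_{ac}|^2|v_c|^2$. Hence the squares of all products at frequency $\omega$
have expected sum at most $4H^2\|X(\omega)\|_F^2$.

Every row of $A$ has squared norm at most $2$. To see this, extend the sum of
nonnegative terms in \eqref{eq:out} to $p\in[N]^d$ and use
$\tau_N(\omega)=0$. Finally, $2\sum_{\omega\in\Omega^+}\|X(\omega)\|_F^2=\|x\|^2$
by \eqref{eq:orth}. Substituting in \eqref{eq:fixed} gives the result.
\end{proof}

\subsection{Worst-Case Error in Working Precision}
Finally we drop both the random model and mixed precision. Let $\varepsilon$
be the unit roundoff, and assume that there is no overflow or underflow.

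\begin{corollary}\label{cor:worst}
Evaluate all three stages of a $g$-channel algorithm in working precision,
with rounded constants and pairwise summation. Then for all $h$ and $x$,
\[
\|\hat s-s\|\le\bigl(3\lceil\log_2R\rceil+7\bigr)\,R\,n_h^{d/2}\,\Gamma\,
\|h\|\|x\|\,\varepsilon+O(\varepsilon^2).
\]
For the algorithms of Corollary~\ref{cor:upper}(a) and fixed $d$, the factor
in front of $\|h\|\|x\|\varepsilon$ is polynomial in $n_h$ and $1/\delta$.
\end{corollary}

\begin{proof}
We argue as in the componentwise analysis of \cite{BASG}. By \eqref{eq:win}
every dot product has length at most $R$. Each of its terms therefore meets
at most $\lceil\log_2R\rceil+2$ roundings \cite{Hig}. There are three
transforms and one Hadamard product, so
\[
|\hat s-s|\le\bigl(3\lceil\log_2R\rceil+7\bigr)\,\varepsilon\,
|A^T|\bigl(|G||h|\odot|B^T||x|\bigr)+O(\varepsilon^2).
\]
The vector $|A^T|(|G||h|\odot|B^T||x|)$ has norm at most
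\[
\|h\|\|x\|\sum_t\|A_t\|\|G_t\|\|B_t\|\le\|h\|\|x\|\sqrt{RPn_h^d}\;\Gamma ,
\]
and $P\le R$. For the last claim, note that $R\le2g^2n_o^d$.
\end{proof}

\section{Related Work}

Earlier work on the accuracy of Winograd convolution improves the algorithm
for one channel. Vincent et al.\ \cite{Vin} rescale the transforms. The
choice of points is studied in \cite{BASG,Alam}. Barabasz and Gregg \cite{BG}
use moduli of higher degree, and Meng and Brothers \cite{MB} use complex
points. Ju and Solomonik \cite{JS} survey these methods and analyse nested
algorithms. All of these are $1$-channel algorithms, so
Theorem~\ref{thm:need} applies to them.

The closest work on accuracy is that of Dai and Lim \cite{DL}. They relate
the error of a bilinear algorithm to the tensor nuclear norm, and give a
complex product with three multiplications that attains this norm. It has
$\Gamma^2=4/3$, and in Fourier convolution it gives the point $\rho=3/2$ of
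the curve in Corollary~\ref{cor:main}. The new part of the upper bound is
therefore the range $1<\rho<3/2$. Theorem~\ref{thm:lower} is a nuclear norm
bound by the standard duality argument, which Derksen \cite{Der} used for
matrix multiplication. Root-sum-square factors like $\Gamma$ are also used
for fast matrix multiplication; see for example \cite{Sid}.

Saving multiplications across channels is an older idea. Brockett and Dobkin
\cite{BD} multiply a $g\times g$ matrix by two vectors with $g^2+o(g^2)$
multiplications. This already implies the count $2+\delta$ in
Corollary~\ref{cor:complex}, and hence rates near $1$, but we know of no
error bound for it that is independent of $\delta$. Cong and Xiao \cite{CX}
apply Strassen's algorithm to a layer, which mixes output channels as well.
Such methods reach rate $1$, and go below it, with a constant error factor.
Each level of Strassen's algorithm multiplies $\rho$ by $7/8$ and $\Gamma$ by
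$2$. On large tiles, three levels on top of the Dai-Lim product give
$\rho\approx1.005$ and $\Gamma\approx9.2$. Our results show that output
channels need not be mixed at all to keep the error bounded, and that for
$\rho>1$ mixing them can gain at most the small gap in
Corollary~\ref{cor:main}.

Several ingredients come from elsewhere. Embedding a matrix product in a
group convolution is the idea of Cohn and Umans \cite{CU}, and its stability
was studied in \cite{DDHK}. Symmetrising a kernel to make its spectrum real
is familiar from symmetric convolution \cite{Mar}. The parabola as a set with
distinct differences goes back to Erd\H{o}s and Tur\'an \cite{ET}. Sets with
many differences and few sums were constructed by Haight \cite{Hai} and Ruzsa
\cite{Ruz}. The four vectors in Theorem~\ref{thm:tetra} and their dual basis
are the tetrahedral measurement of quantum tomography \cite{RBSC}. The proof
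of Theorem~\ref{thm:need} adapts the displacement rank argument of Beckermann
and Townsend \cite{BT}.

\section{Conclusions}

Exponential error growth is unavoidable near Winograd's multiplication count
when one output channel and a fixed number of input channels are handled at a
time. It disappears when the transforms may mix enough channels and tiles.
With polynomially many channels the error factor is polynomial, and with
quasi-polynomially many it is at most $\sqrt2$. For every rate $\rho>1$, the
least error factor of a real bilinear algorithm on large layers is
$\sqrt{2/\rho}$, up to a relative gap of at most $0.3/n_h^d$.

Three questions remain open. We do not know the exact constant for a fixed
small kernel. We do not know whether polynomially many channels suffice for a
bounded error factor. For $\rho<1$, where output channels must be mixed,
Theorem~\ref{thm:lower} still holds, but we have no matching algorithm.

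\appendix
\section{Proof of Theorem~\ref{thm:need}}
\label{app:need}

Let $Y=Tn_o^d$ be the number of outputs, so that $R\le(1+\delta)gY$. By
\eqref{eq:win} the matrix $B$ has rank $gTn^d\ge gY(1+1/n_o)$. Hence
\begin{equation}\label{eq:ker}
n_o\ge1/\delta\ge16,\qquad\dim\ker B+Y/n_o\le\delta gY .
\end{equation}
Let $D_{c,j}$ be the real diagonal matrix formed from the column of $G$ for
channel $c$ and tap $j$. Transposing \eqref{eq:layer} shows that, for
$y\in\R^Y$,
\begin{equation}\label{eq:place}
BD_{c,j}Ay\ \text{ is $y$, translated by $j$ and placed in channel $c$.}
\end{equation}

\subsection*{Step 1: choice of two taps and a channel}
There are $\lfloor n_h/2\rfloor n_h^{d-1}\ge n_h^d/3$ disjoint pairs of taps
$j$ and $j'=j+(1,0,\dots,0)$. For such a pair and a channel $c$, put
\[
\gamma_{c,t}=\bigl((D_{c,j})_{tt}^2+(D_{c,j'})_{tt}^2\bigr)^{1/2},
\]
and let $F_c$ be the matrix with rows $\|B_t\|\gamma_{c,t}A_t$. The sum of
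$\|F_c\|_F^2$ over all channels and pairs is at most $\Gamma^2gYn_h^d$. We
fix a pair with $\sum_c\|F_c\|_F^2\le3\Gamma^2gY$.

Let $B_t^{c,j}\in\R^Y$ be the restriction of $B_t$ to channel $c$ and the
positions $j+[n_o]^d$ of every tile. Let $E_c$ have $t$th column
\[
\frac{(D_{c,j})_{tt}}{\gamma_{c,t}\|B_t\|}\,B_t^{c,j},
\]
taken to be zero if the denominator is zero. By \eqref{eq:place},
$E_cF_c=I$. Also $\sum_c\|E_c\|_F^2\le R$. By the Cauchy-Schwarz inequality
there is a channel $c$ such that $E=E_c$ and $F=F_c$ satisfy
\begin{equation}\label{eq:EF}
EF=I,\qquad\|E\|_F\|F\|_F\le\frac1g\sqrt{3R\,\Gamma^2gY}\le2\Gamma Y .
\end{equation}

\subsection*{Step 2: a symmetry of $F$}
Let $\mathsf S$ be the cyclic shift by one place in the first coordinate of
each output tile. Suppose that $y$ vanishes at the $Y/n_o$ positions whose
first coordinate is $n_o-1$. Then nothing wraps around, and \eqref{eq:place}
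gives $D_{c,j'}Ay-D_{c,j}A\mathsf Sy\in\ker B$. By \eqref{eq:ker}, the space
\[
\mathcal N=\{y\in\CC^Y:D_{c,j'}Ay=D_{c,j}A\mathsf Sy\}
\]
has codimension at most $\delta gY$.

Let $y\in\mathcal N$ and $\gamma_{c,t}\ne0$. The pair
$((Ay)_t,(A\mathsf Sy)_t)$ is then a complex multiple of the \emph{real} pair
$((D_{c,j})_{tt},(D_{c,j'})_{tt})$. So the $t$th entries of
$A(\mathsf S-i)y$ and $A(\mathsf S+i)y$ have the same modulus. Therefore
\begin{equation}\label{eq:sym}
\|F(\mathsf S-i)y\|=\|F(\mathsf S+i)y\|\qquad(y\in\mathcal N).
\end{equation}

\subsection*{Step 3: $F$ is small on a large subspace}
The matrix $\mathsf S$ is unitary. Each $n_o$th root of unity is an
eigenvalue of multiplicity $Y/n_o$. Let $\mathcal E$ be the sum of the
eigenspaces with argument in $[\pi/4,3\pi/4]$. Since $n_o\ge16$,
\[
\dim\mathcal E\ge\lfloor n_o/4\rfloor\,Y/n_o\ge Y/5 .
\]
On $\mathcal E$ define $W=(\mathsf S-i)(\mathsf S+i)^{-1}$. It maps
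$\mathcal E$ to itself and has operator norm at most $\tan(\pi/8)<1/2$.

The space $\mathcal V=(\mathsf S+i)(\mathcal N\cap\mathcal E)$ has
codimension at most $\delta gY$ in $\mathcal E$. By \eqref{eq:sym},
$\|FWv\|=\|Fv\|$ for $v\in\mathcal V$. Put $k=\lfloor1/(10g\delta)\rfloor$
and
\[
\mathcal U=\{v\in\mathcal E:W^lv\in\mathcal V\text{ for }0\le l<k\}.
\]
Then $\dim\mathcal U\ge Y/5-k\delta gY\ge Y/10$, and $\|Fv\|=\|FW^kv\|$ for
$v\in\mathcal U$. If $\Pi$ is the orthogonal projection onto $\mathcal U$, it
follows that
\[
\|F\Pi\|_F=\|FW^k\Pi\|_F\le2^{-k}\|F\|_F .
\]
Combining this with \eqref{eq:EF},
\[
Y/10\le\tr\Pi=\tr(EF\Pi)\le\|E\|_F\|F\Pi\|_F\le2^{1-k}\,\Gamma Y .
\]
Hence $\Gamma\ge2^k/20\ge2^{1/(10g\delta)}/40$.\qed

\end{document}
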